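# Diffusion Encoders versus Optimal Transport: The Role of Data Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow ODE of a diffusion model encodes each data point as a Gaussian vector. Khrulkov et al. (2023) conjectured that this encoder is, at least approximately, the optimal transport map. Exact equality is known to fail, and we settle the approximate conjecture. Over smoothed data sets of $M$ points in $\mathbb R^d$, the worst-case mean squared distance between the two encoders is of order $\min(d,\log M)$. The conjecture therefore holds for data sets of subexponential size and fails beyond, where the two codes can be nearly orthogonal. The two decoders can be nearly uncorrelated, and we prove that this is the worst case. Finally, the flow half-denoises regular directions and fully denoises singular ones. This mismatch can raise the transport cost more than $8\%$ above the optimum, and no dimension-independent number of reflow rounds removes the excess.

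## 1 Introduction

Score-based generative models come with a deterministic sampler, the probability flow ODE (Song et al., 2021). Run from data to noise, it gives every data point a latent code, which is used for interpolation, editing and likelihood computation. Flow matching from a Gaussian source (Liu et al., 2023) produces the same code.

Formally, let $X\in\mathbb R^d$ have law $\mu$, and let $p_t$ be the density of $X_t\sim\mu*\mathcal N(0,tI)$. The *encoder* $\Phi$ is defined by
$$
\frac{dx_t}{dt}=-\frac12\nabla\log p_t(x_t),\qquad x_0=X,\qquad \Phi(X)=\lim_{t\to\infty}\frac{x_t}{\sqrt t}. \tag{1}
$$
It sends $\mu$ to the standard Gaussian $\gamma$. It does not depend on the noise schedule: the variance-preserving trajectory is $e^{-s}x_{e^{2s}-1}$, which has the same limit. Another canonical map from $\mu$ to $\gamma$ is the optimal transport map $T$, which minimizes $\mathbb E\|X-T(X)\|^2$.

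Is $\Phi$ close to $T$?

Khrulkov et al. (2023) proved that $\Phi=T$ for Gaussian data, and conjectured it in general. Kim and Milman (2012) had expected the two maps to differ, and Lavenant and Santambrogio (2022), building on Tanana (2021), gave a counterexample to exact equality. The published version of Khrulkov et al. maintains the conjecture in approximate form. The largest relative excess cost in their table of experiments is $5.7\cdot10^{-15}$, and the excess is at machine precision for the counterexample too. They note that a numerically visible counterexample appears hard to construct, and they expect high dimension to help. To our knowledge, the approximate conjecture has remained open. See Hertrich et al. (2025) and Biroli and Mézard (2026) for recent work on the connection between the two theories.

Our starting point is an observation of Beyler and Bach (2025). They study the denoisers $y\mapsto y+\alpha\sigma^2\nabla\log p_{\sigma^2}(y)$, and show that the law of the data is best recovered with $\alpha=1/2$ in regular directions and $\alpha=1$ in singular ones. We read their coefficient as the marginal transport cost of entropy. When a mixture has enough components, optimal transport equalizes this cost across directions, and the flow does not.

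**Contributions.** Our results are as follows.

- The conjecture holds for low-entropy data. For every smoothed data set of $M$ points, $\mathbb E\|\Phi(X)-T(X)\|^2\le8\log M$, while both codes have mean squared norm $d$ (Section 3).
- We compute both encoders for random mixtures with exponentially many components, and characterize when they agree (Section 4).
- The order $\min(d,\log M)$ is attained, and the two codes can be nearly orthogonal. For the decoders, the supremum of the mean squared distance is exactly twice the variance of the data (Section 5).
- The cost of the flow can exceed the optimum by more than $8\%$. This persists under reflow, and a matching test on a fixed number of samples does not detect it (Section 6).

## 2 Notations

- $\mathcal L(V)$ is the law of $V$, and $\operatorname{Var}(V)=\mathbb E\|V-\mathbb EV\|^2$.
- $W_2$ is the quadratic Wasserstein distance, $\mathrm{KL}$ the relative entropy and $\mathsf I$ the mutual information. Logarithms are natural.
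- $\mu$ is *admissible* if $X=U+B^{1/2}G$, with $U$ bounded, $G\sim\gamma$ independent of $U$, and $B$ positive definite. Then $\mu$ has a smooth positive density and $\Phi$ is a diffeomorphism (Appendix A). The *decoders* are $\Phi^{-1}$ and $T^{-1}$.
- A *smoothed data set of size $M$* is an admissible law with $U$ uniform on at most $M$ points and $B=bI$. It is what an exactly trained diffusion model generates when stopped at noise variance $b$.

## 3 The Two Encoders Agree for Low-Entropy Data

When $X$ carries little information about $U$, both encoders essentially return the noise $G$.

**Proposition 1.** *Let $X=U+\sqrt b\,G$ be admissible. Then*
$$
\mathbb E\|\Phi(X)-G\|^2\le2\,\mathsf I(U;X)\qquad\text{and}\qquad\mathbb E\|T(X)-G\|^2\le2\,\mathsf I(U;X).
$$
*Hence $\mathbb E\|\Phi(X)-T(X)\|^2\le8\,\mathsf I(U;X)$, which is at most $8\log M$ for a smoothed data set of size $M$.*

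(Proofs are deferred to Appendix B.)

**Remarks:**

- Both encoders are functions of $X$, so the bounds remain true with $G$ replaced by $\mathbb E[G|X]=(X-\mathbb E[U|X])/\sqrt b$. This is the normalized residual of one full-denoising step.
- Suppose that $N$ balls of radius $\sqrt b$ cover the support of $U$. Conditioning on the ball gives $\mathsf I(U;X)\le\log N+1/2$. The conjecture thus holds whenever $\log N\ll d$, as under the manifold hypothesis.

## 4 Mixtures with Many Components: The Flow Does Not Equalize the Cost of Entropy

### 4.1 Gaussian Variables

Let $X\sim\mathcal N(0,b)$ in dimension one. The flow from time $\sigma^2$ back to time $0$ is a single denoising step, with coefficient $\alpha(b/\sigma^2)$, where
$$
\alpha(\beta)=1+\beta-\sqrt{\beta(1+\beta)}.
$$
This is the optimal coefficient of Beyler and Bach (2025, Section 3.1). It decreases from $1$ at $\beta=0$ to $1/2$ at $\beta=\infty$.

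Stretching $\mathcal N(0,b)$ to standard deviation $y$ costs $(y-\sqrt b)^2$, and the resulting entropy is $\log y$ up to a constant. At the point $y=\sqrt{b+\sigma^2}$ reached by the flow, the marginal cost of entropy is
$$
\frac{d\,(y-\sqrt b)^2}{d\log y}=2\sigma^2\alpha(b/\sigma^2).
$$
The flow therefore pays twice as much for entropy in a singular direction as in a regular one.

For a single Gaussian this is harmless, because the target prescribes the stretch in each direction. In a mixture, the components only have to expand until together they fill the target. With many components, this constrains their total entropy and leaves its allocation across directions free.

### 4.2 Limits of the Two Encoders

Split $\mathbb R^d$ into $k$ blocks of size $n$. A vector of $\mathbb R^k$ multiplies a vector of $\mathbb R^d$ block by block, and operations on $\mathbb R^k$ are componentwise. For $\rho\in(-1,1)^k$, write
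$$
\bar\rho=\sqrt{1-\rho^2},\qquad K(\rho)=-\sum_i\log\bar\rho_i .
$$
Fix $a,b\in(0,\infty)^k$ and $\sigma>0$, and set
$$
r=\sqrt{\frac a{a+b+\sigma^2}},\qquad R=K(r),\qquad M=\lceil e^{nR}\rceil .
$$
As $\sigma$ varies, $R$ takes every value between $0$ and $\frac12\sum_i\log(1+a_i/b_i)$.

Draw $\mathbf u=(u_1,\dots,u_M)$ i.i.d. from $\gamma$. Independently, draw $J$ uniform on $\{1,\dots,M\}$ and $G\sim\gamma$. Let $\mu$ be the law, given $\mathbf u$, of
$$
X=\sqrt a\,u_J+\sqrt b\,G. \tag{2}
$$
When the $b_i$ are equal, this is a smoothed data set of i.i.d. Gaussian samples.

The candidate codes are $Z_\rho=\rho\,u_J+\bar\rho\,G$. Their cost $\mathbb E\|X-Z_\rho\|^2/n$ equals
$$
\Gamma(\rho)=\sum_i\Big[(\sqrt{a_i}-\rho_i)^2+(\sqrt{b_i}-\bar\rho_i)^2\Big]=\sum_i\big[1+a_i+b_i-2f_i(\rho)\big],
$$
where $f(\rho)=\sqrt a\,\rho+\sqrt b\,\bar\rho$. The function $\Gamma$ is strictly convex. Let $q$ be its minimizer on the compact convex set $\{K\le R\}$.

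We let $n\to\infty$ with $k,a,b,\sigma$ fixed. We write $V\approx V'$ when $\mathbb E\|V-V'\|^2=o(n)$, where the expectation also averages over $\mathbf u$.

**Proposition 2.** *In the model (2),*
$$
\Phi(X)\approx Z_r\qquad\text{and}\qquad T(X)\approx Z_q .
$$
*Moreover, $r=q$ if and only if*
$$
\frac{\alpha(b_i/\sigma^2)}{\sqrt{a_i+b_i+\sigma^2}}\quad\text{does not depend on }i. \tag{3}
$$

By the law of large numbers, it follows that, in probability over $\mathbf u$,
$$
\begin{gathered}
\tfrac1n\mathbb E\big[\|X-\Phi(X)\|^2\,\big|\,\mathbf u\big]\to\Gamma(r),\qquad \tfrac1nW_2^2(\mu,\gamma)\to\Gamma(q),\\
\tfrac1n\mathbb E\big[\|\Phi(X)-T(X)\|^2\,\big|\,\mathbf u\big]\to2\sum_i(1-r_iq_i-\bar r_i\bar q_i).
\end{gathered} \tag{4}
$$

**Remarks:**

- Disagreement is the typical case. For a smoothed Gaussian data set, (3) holds only if the samples are isotropic, however small $R$ is.
- For whitened data, $a+b=1$, condition (3) says that one denoising coefficient suits all directions.
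- Below the noise level $\sigma^2$, the flow treats each component separately. Beyler and Bach (2025, Section 5) prove a one-step version of this for well-separated components. Above $\sigma^2$, the flow sees a single Gaussian. This is the collapse transition described by Biroli et al. (2024).
- The problem defining $q$ is an information-constrained transport problem, as studied by Saldi et al. (2015) and Bai et al. (2023). The random coding arguments in our proof are classical (Shannon, 1957; Wyner, 1975).

## 5 The Two Maps Can Be Orthogonal

### 5.1 Encoders

Let $\Delta(d,M)$ be the supremum of $\mathbb E\|\Phi(X)-T(X)\|^2$ over smoothed data sets of size $M$ in $\mathbb R^d$.

**Corollary 3.** *There are universal constants $c,C>0$ such that, whenever $\min(d,\log M)\ge C$,*
$$
c\min(d,\log M)\le\Delta(d,M)\le8\min(d,\log M).
$$
*Moreover, for every $\varepsilon>0$, there is a smoothed data set, in some dimension $d$, with*
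$$
\mathbb E\|\Phi(X)-T(X)\|^2\ge(2-\varepsilon)\,d .
$$

Thus, as $d\to\infty$, the worst-case error per coordinate vanishes if and only if $\log M=o(d)$. The value $2d$ is the mean squared distance between two independent codes.

The last example has a small fraction of directions with very large variance. The flow spends about twice as much entropy on them as optimal transport does. In the remaining directions, the flow encodes the noise $G$, while optimal transport uses what it saved to encode the data point.

### 5.2 Decoders

For generation, we want to know whether the same latent vector produces similar samples.

**Proposition 4.** *Let $Z\sim\gamma$. For every admissible $\mu$,*
$$
\mathbb E\|\Phi^{-1}(Z)-T^{-1}(Z)\|^2\le2\operatorname{Var}(X). \tag{5}
$$
*In the model (2), if $r\ne q$, then, in probability,*
$$
\tfrac1n\mathbb E\big[\langle\Phi^{-1}(Z),T^{-1}(Z)\rangle\,\big|\,\mathbf u\big]\to\sum_if_i(r)f_i(q). \tag{6}
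$$
*Consequently, for every $\varepsilon>0$, the constant $2$ in (5) is optimal even among smoothed data sets with $\log M\le\varepsilon d$.*

Together with Proposition 1, this shows that the encoders can nearly coincide while the decoders return nearly uncorrelated samples.

## 6 Consequences

### 6.1 Half and Full Denoising Together Cause an Excess Cost

For whitened data, the mismatch in (3) is largest when some directions have $\alpha$ close to $1$ and the others have $\alpha$ close to $1/2$.

**Proposition 5.** *There are parameters with $a+b=1$ such that $\Gamma(r)>1.08\,\Gamma(q)$. Hence there is a finite Gaussian mixture for which*
$$
\mathbb E\|X-\Phi(X)\|^2>1.08\;W_2^2(\mu,\gamma).
$$

### 6.2 Reflow

A round of reflow (Liu et al., 2023) starts from a coupling $(X,Z)$ of $\mu$ and $\gamma$. For $\theta\in[0,1]$, it fits the field $v_\theta$ that minimizes
$$
\mathbb E\big\|Z-X-v_\theta\big((1-\theta)X+\theta Z\big)\big\|^2 .
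$$
It returns $(Y_0,Y_1)$, where $\dot Y_\theta=v_\theta(Y_\theta)$ and $Y_\theta$ has the law of $(1-\theta)X+\theta Z$. If the ODE is not well posed, we allow any absolutely continuous process with these two properties, chosen measurably in $\mathbf u$.

In the variant of Liu (2022), $v_\theta$ is restricted to the $L^2$ closure of gradients of smooth compactly supported functions. In both variants, the first round turns the independent coupling into $(X,\Phi(X))$ (see Hertrich et al., 2025).

Liu (2022) asked whether the gradient variant converges to the optimal cost. Hertrich et al. (2025) answered negatively with specially constructed initial couplings. We obtain an obstruction for the standard initialization.

**Proposition 6.** *Fix $N\ge1$. In the model (2), let $(X,Z^{(N)})$ be the coupling obtained from the independent one after $N$ rounds of either variant. Then $Z^{(N)}\approx Z_r$.*

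For every $N$, there is thus a smooth positive density whose excess cost after $N$ rounds is still above $8\%$. Reflow has no dimension-free rate of convergence to optimal transport.

### 6.3 Numerical Tests

Khrulkov et al. (2023) encode samples $X^1,\dots,X^N$ and check whether the resulting pairing is an optimal matching of the two point clouds. In the model (2), Proposition 2 gives
$$
\tfrac1n\langle X^l,\Phi(X^{l'})\rangle\to\mathbf 1_{l=l'}\sum_if_i(r)
$$
in probability, and $\sum_i f_i(r)>0$. For fixed $N$, the pairing is therefore the unique optimal matching with probability tending to one. The test reports an excess of exactly zero, even in the example of Proposition 5.

## 7 Conclusion

The diffusion encoder approximates the optimal transport map when the information in the data is small compared with the dimension. Without such a condition it need not, and the worst-case error over smoothed data sets is of order $\min(d,\log M)$. The decoders can be nearly uncorrelated even when the encoders are close. The difference between half-denoising and full-denoising also produces a constant excess cost.

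Our counterexamples are asymptotic in the dimension and use exact scores. We have not determined the exact worst-case excess cost, or whether the two encoders can be negatively correlated. It would also be useful to know how large a random data set must be before the decoders separate.

## Appendix A. The Flow Map for Admissible Distributions

Let $B_t=B+tI$. Let $m_t(y)$ and $C_t(y)$ be the mean and covariance of $U$ given $X_t=y$. Both are bounded. Differentiating the Gaussian convolution gives
$$
\nabla\log p_t(y)=B_t^{-1}(m_t(y)-y),\qquad\nabla m_t=C_tB_t^{-1}.
$$
In the variable $z_t=B_t^{-1/2}x_t$, equation (1) becomes
$$
\dot z_t=-\tfrac12B_t^{-3/2}\,m_t(B_t^{1/2}z_t). \tag{7}
$$
This field is smooth. Its supremum norm is $O((1+t)^{-3/2})$, and that of its Jacobian is $O((1+t)^{-2})$. Both are integrable, so the flow of (7) extends to $t=\infty$ as a bi-Lipschitz $\mathcal C^1$ diffeomorphism. We write $\Phi_s$ for the map $x_s\mapsto z_\infty$, so that $\Phi_0=\Phi$.

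The heat equation is the continuity equation of (1). Hence $x_t$ has density $p_t$, and $\Phi(X)\sim\gamma$.

Finally, $\nabla^2\log p_t=-B_t^{-1}+B_t^{-1}C_tB_t^{-1}\succeq-I/t$. For two trajectories, $\|x_t-x_t'\|^2/t$ is therefore nonincreasing, and
$$
\|\nabla\Phi_s\|_{\rm op}\le s^{-1/2}. \tag{8}
$$
This way of deriving Lipschitz bounds goes back to Kim and Milman (2012).

## Appendix B. Proofs

Besides data processing, Fano's inequality and the maximum entropy property of the Gaussian, we use four published results.

- **Brenier's theorem** (see Villani, 2003). Between two densities with finite second moments, the optimal map is unique and is the gradient of a convex function. The optimal maps in the two directions are inverse to each other almost everywhere. Conversely, the gradient of a convex function is optimal between a law and its image, if both have finite second moments.
- **Talagrand's inequality** (Talagrand, 1996). For every $\nu$, $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.
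- **The I-MMSE formula** (Guo et al., 2005). If $B=bI$, then $\mathsf I(U;X)=\frac12\int_0^\infty(b+t)^{-2}\,\mathbb E\operatorname{tr}C_t(X_t)\,dt$.
- **The relative de Bruijn identity** (see Verdú, 2010). If $p_t$ and $g_t$ are finite Gaussian mixtures solving $\partial_tp=\frac12\Delta p$, then $\frac d{dt}\mathrm{KL}(p_t\|g_t)=-\frac12\int\|\nabla\log(p_t/g_t)\|^2p_t$.

### B.1 Proof of Proposition 1

**The flow.** In (7) we have $z_0=U/\sqrt b+G$. The Jacobian $P_t=\partial z_t/\partial z_0$ solves
$$
\dot P_t=-\frac{C_t(x_t)}{2(b+t)^2}P_t,\qquad P_0=I .
$$
Since $C_t\succeq0$, we have $\|P_t\|_{\rm op}\le1$, and so $\operatorname{tr}(C_tP_t)\le\operatorname{tr}C_t$. Gaussian integration by parts in $G$ and the I-MMSE formula give
$$
\mathbb E\langle\Phi(X),G\rangle=\mathbb E\operatorname{tr}P_\infty\ge d-\mathsf I(U;X).
$$
Both $\Phi(X)$ and $G$ are standard Gaussian, so the first bound follows.

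**Optimal transport.** For fixed $u$, the map $g\mapsto T(u+\sqrt b\,g)$ is the gradient of a convex function. It is therefore optimal from $\gamma$ to $\nu_u=\mathcal L(T(X)\,|\,U=u)$. By Talagrand's inequality,
$$
\mathbb E\|T(X)-G\|^2=\mathbb E\,W_2^2(\nu_U,\gamma)\le2\,\mathbb E\,\mathrm{KL}(\nu_U\|\gamma)=2\,\mathsf I(U;T(X))\le2\,\mathsf I(U;X).
$$
The triangle inequality gives the last claim. ∎

### B.2 Two Lemmas on Random Mixtures

Constants may depend on the fixed parameters, but not on $n$. "With high probability" means with probability tending to one. The optimal plan is unique and continuous in $\mathbf u$, so $T$ can be chosen jointly measurable.

Let $L=\max_j\|u_j\|$. Gaussian concentration and a union bound give $\mathbb EL^4=O(n^2)$, and $L\le C\sqrt n$ with high probability.

For $\rho\in(0,1)^k$, define
$$
\iota_\rho(u,z)=nK(\rho)+\tfrac12\|z\|^2-\tfrac12\|(z-\rho u)/\bar\rho\|^2 .
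$$
This is the log-density of $(u_J,Z_\rho)$ with respect to $\gamma\otimes\gamma$. It is symmetric in $(u,z)$, so $e^{\iota_\rho(u,z)}\gamma(du)$ is the law $\mathcal N(\rho z,\bar\rho^2)$.

**Lemma 7.** *Let $\rho\in(0,1)^k$ and $\delta>0$.*

1. *We have $\iota_\rho(u_J,Z_\rho)/n\to K(\rho)$ in probability. With high probability, $\iota_\rho(u_j,Z_\rho)\le n(R+\delta)$ for all $j\ne J$.*
2. *If $K(\rho)=R$, then $\mathbb E\,\mathrm{KL}(\mathcal L(Z_\rho|\mathbf u)\|\gamma)=o(n)$.*

**Proof.** We have $\iota_\rho(u_J,Z_\rho)=nK(\rho)+\frac12(\|Z_\rho\|^2-\|G\|^2)$, which gives the limit. Given $J$, and for $j\ne J$, the vector $u_j$ is independent of $Z_\rho$, so $e^{\iota_\rho(u_j,Z_\rho)}$ has mean one. Markov's inequality bounds the exceptional probability by $(M-1)e^{-n(R+\delta)}\le e^{-n\delta}$.

For the second part, choose $\rho'\ge\rho$ with $K(\rho')=R+2\delta$. Consider the kernel $z\mapsto(\rho/\rho')z+\sqrt{1-\rho^2/\rho'^2}\,G'$, with $G'\sim\gamma$. It preserves $\gamma$ and sends $\mathcal L(Z_{\rho'}|\mathbf u)$ to $\mathcal L(Z_\rho|\mathbf u)$. By data processing, the expected divergence is at most
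$$
\mathbb E\log\Big(\frac1M\sum_je^{\iota_{\rho'}(u_j,Z_{\rho'})}\Big)=nK(\rho')-\log M+H(J\,|\,Z_{\rho'},\mathbf u).
$$
By the first part, $J$ can be recovered from $(Z_{\rho'},\mathbf u)$ with high probability. By Fano's inequality, the conditional entropy is $o(n)$. The bound is thus at most $2\delta n+o(n)$, and $\delta$ is arbitrary. ∎

The next lemma shows that a trajectory follows its own component as long as the components can be told apart. It applies both to the diffusion ODE and to reflow.

**Lemma 8.** *Let $c,s:[0,1]\to(0,\infty)^k$ be $\mathcal C^1$, with $c_0=\sqrt a$ and $s_0=\sqrt b$. Set $\rho_\theta=c_\theta/\sqrt{c_\theta^2+s_\theta^2}$, and assume that $K(\rho_\theta)>R$ for $\theta<1$. Suppose that, uniformly in $\theta$,*
$$
\tilde Y_\theta\approx c_\theta u_J+s_\theta G,\qquad V_\theta\approx\dot c_\theta u_J+\dot s_\theta G .
$$
*Given $\mathbf u$, let $v_\theta$ minimize $\mathbb E[\|V_\theta-v(\tilde Y_\theta)\|^2\,|\,\mathbf u]$, either over all fields or over the closure of gradients. Let $Y$ be absolutely continuous, with $Y_0=X$ and $\dot Y_\theta=v_\theta(Y_\theta)$. Assume that $(\mathbf u,Y_\theta)$ and $(\mathbf u,\tilde Y_\theta)$ have the same law for every $\theta$. Then $Y_1\approx c_1u_J+s_1G$.*

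**Proof.** Write $\iota_\theta(u,y)=\iota_{\rho_\theta}\big(u,y/\sqrt{c_\theta^2+s_\theta^2}\big)$, and let $j_\theta(y)$ be an index maximizing $\iota_\theta(u_j,y)$. Fix a large constant $C_0$. For vectors of norm at most $C_0\sqrt n$,
$$
|\iota_\theta(u,y)-\iota_{\theta'}(u,y')|\le C\big(\sqrt n\,\|y-y'\|+n|\theta-\theta'|\big). \tag{9}
$$
Fix $\theta_0<1$, and choose $\delta>0$ with $K(\rho_\theta)\ge R+4\delta$ on $[0,\theta_0]$. Say that $y$ is *$\theta$-good with label $j$* if $\max(\|y\|,L)\le C_0\sqrt n$ and
$$
\iota_\theta(u_j,y)\ge n(R+3\delta),\qquad\iota_\theta(u_l,y)\le n(R+\delta)\ \text{ for all }l\ne j .
$$
By Lemma 7 and (9), for each $\theta\le\theta_0$, the point $\tilde Y_\theta$ is $\theta$-good with label $J$ with high probability. By equality of laws, $Y_\theta$ is $\theta$-good, with some label, with high probability.

The variables $(\|\tilde Y_\theta\|^2+\|Y_\theta\|^2+\|V_\theta\|^2+L^2)/n$ are uniformly integrable in $n$. Events of vanishing probability can therefore be ignored in the relations $\approx$ below.

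*Step 1: the velocity.* Fix $\theta\le\theta_0$ and set $\lambda=\dot c-c\dot s/s$. Then $V_\theta\approx(\dot s/s)\tilde Y_\theta+\lambda u_J$. Take a smooth function $\chi$ equal to $0$ on $(-\infty,R+\delta]$ and to $1$ on $[R+2\delta,\infty)$. For a constant $\Lambda$, define
$$
\psi(y)=\tfrac12\langle y,(\dot s/s)y\rangle+\log\sum_j\exp\Big(\langle\lambda u_j,y\rangle+\Lambda n\,\chi\big(\iota_\theta(u_j,y)/n\big)\Big).
$$
This function is smooth, and $\|\nabla\psi(y)\|\le C(\|y\|+L)$. By a cutoff argument, $\nabla\psi$ belongs to the closure of gradients.

At a good point, all terms containing $\chi'$ vanish. If $\Lambda$ is large enough, the label carries all but a fraction $e^{-n}$ of the sum. Hence $\nabla\psi(\tilde Y_\theta)\approx V_\theta$, and minimality gives $v_\theta(\tilde Y_\theta)\approx V_\theta$. It follows that
$$
v_\theta(\tilde Y_\theta)\approx(\dot s/s)\tilde Y_\theta+\lambda\,u_{j_\theta(\tilde Y_\theta)}. \tag{10}
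$$
This relation involves only $(\mathbf u,\tilde Y_\theta)$, so it also holds with $Y_\theta$ in place of $\tilde Y_\theta$.

*Step 2: the label is conserved.* Since $v_\theta(\tilde Y_\theta)\approx\dot cu_J+\dot sG$, there is a constant $C_1$ such that $\mathbb E(\|v_\theta(Y_\theta)\|-C_1\sqrt n)_+=o(\sqrt n)$ for each $\theta\le\theta_0$. Also, $v_\theta$ is an orthogonal projection, so $\mathbb E\|v_\theta(Y_\theta)\|^2\le\mathbb E\|V_\theta\|^2=O(n)$ uniformly in $\theta$. By dominated convergence,
$$
\|Y_\theta-Y_{\theta'}\|\le C_1\sqrt n\,|\theta-\theta'|+o_{\mathbb P}(\sqrt n)\qquad\text{on }[0,\theta_0].
$$
By (9), there is $h>0$, independent of $n$, with the following property. If $|\theta-\theta'|\le h$, then with high probability the label $j$ of $Y_\theta$ satisfies $\iota_{\theta'}(u_j,Y_{\theta'})>n(R+\delta)$. It must then be the label of $Y_{\theta'}$.

With high probability, the label of $Y_0=X$ is $J$. Finitely many steps of length at most $h$ give $\mathbb P(j_\theta(Y_\theta)=J)\to1$ for each $\theta\le\theta_0$. Since $\theta_0$ is arbitrary, this and (10) hold for every $\theta<1$.

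*Step 3: integration.* We have
$$
\frac d{d\theta}\,\frac{Y_\theta-c_\theta u_J}{s_\theta}=\frac{v_\theta(Y_\theta)-(\dot s/s)Y_\theta-\lambda u_J}{s_\theta}.
$$
The $L^2$ norm of the right side is $o(\sqrt n)$ for each $\theta<1$, and $O(\sqrt n)$ uniformly. The quotient on the left equals $G$ at $\theta=0$. Integrating and using dominated convergence proves the lemma. ∎

### B.3 Proof of Proposition 2

**The criterion.** The unconstrained minimizer of $\Gamma$ is $\sqrt{a/(a+b)}$, at which $K>R$. Hence $K(q)=R$. Among points with $K=R$, the minimizer is characterized by the existence of a multiplier $\eta>0$ such that
$$
\sqrt{a_i}-\sqrt{b_i}\,\frac{q_i}{\bar q_i}=\eta\,\frac{q_i}{\bar q_i^{\,2}}\qquad\text{for all }i. \tag{11}
$$
In particular, $0<q_i<\sqrt{a_i/(a_i+b_i)}$. Substituting $r_i$ for $q_i$, the $i$-th equation becomes
$$
\eta=\frac{b_i+\sigma^2-\sqrt{b_i(b_i+\sigma^2)}}{\sqrt{a_i+b_i+\sigma^2}}=\frac{\sigma^2\,\alpha(b_i/\sigma^2)}{\sqrt{a_i+b_i+\sigma^2}}.
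$$
Since $K(r)=R$, this proves that $r=q$ is equivalent to (3).

**The flow up to time $\sigma^2$.** Apply Lemma 8 with $c_\theta=\sqrt a$, $s_\theta=\sqrt{b+\theta\sigma^2}$, $\tilde Y_\theta=c_\theta u_J+s_\theta G$ and $V_\theta=\dot s_\theta G$. By the formula for the score in Appendix A, the regression field is $-\frac{\sigma^2}2\nabla\log p_{\theta\sigma^2}$. We can thus take $Y_\theta=x_{\theta\sigma^2}$. Writing $w_t=a+b+t$, we obtain
$$
x_{\sigma^2}/\sqrt{w_{\sigma^2}}\approx Z_r .
$$

**The flow after time $\sigma^2$.** Let $e_t=\nabla\log p_t(x_t)+x_t/w_t$. Then
$$
\frac d{dt}\,\frac{x_t}{\sqrt{w_t}}=-\frac{e_t}{2\sqrt{w_t}} .
$$
The de Bruijn identity with $g_t=\mathcal N(0,w_t)$, followed by Lemma 7, gives
$$
\int_{\sigma^2}^\infty\mathbb E\|e_t\|^2dt\le2\,\mathbb E\,\mathrm{KL}(\mathcal L(Z_r|\mathbf u)\|\gamma)=o(n).
$$
Moreover, $e_t=\big(m_t(x_t)-a\,x_t/w_t\big)/(b+t)$, so $\mathbb E\|e_t\|^2\le Cn/t^2$ for $t\ge\sigma^2$. Use the first bound with Cauchy–Schwarz on $[\sigma^2,S]$, and the second on $[S,\infty)$:
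$$
\Big(\mathbb E\big\|\Phi(X)-x_{\sigma^2}/\sqrt{w_{\sigma^2}}\big\|^2\Big)^{1/2}\le o(\sqrt n)\sqrt{\log(S/\sigma^2)}+C\sqrt{n/S}.
$$
Letting $n\to\infty$ and then $S\to\infty$ gives $\Phi(X)\approx Z_r$.

**Optimal transport.** Let $Z=T(X)$, and let $\langle\cdot,\cdot\rangle_i$ be the inner product in block $i$. Set
$$
\rho_i=\tfrac1n\mathbb E\langle u_J,Z\rangle_i,\qquad\kappa_i=\tfrac1n\mathbb E\langle G,Z\rangle_i .
$$
These numbers satisfy three constraints.

First, $u_J$ and $G$ are independent standard Gaussians and $Z\sim\gamma$. Bessel's inequality gives $\rho_i^2+\kappa_i^2\le1$.

Second, $Z$ has law $\gamma$ for every $\mathbf u$, so it is independent of $\mathbf u$. Hence $\mathsf I(u_J;Z)\le\mathsf I(J;Z|\mathbf u)\le\log M$. Block $i$ of $Z-\rho u_J$ has second moment $n(1-\rho_i^2)$. With $\mathsf h$ the differential entropy, the maximum entropy property gives
$$
nK(\rho)\le \mathsf h(Z)-\mathsf h(Z-\rho u_J)\le\mathsf I(u_J;Z)\le\log M .
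$$

Third, by Lemma 7 and Talagrand's inequality, $Z_q\approx Z'$ for some $Z'$ whose law given $\mathbf u$ is $\gamma$. Optimality of $T$ gives $\mathbb E\langle X,Z\rangle\ge\mathbb E\langle X,Z'\rangle$, that is,
$$
\sum_i\big(\sqrt{a_i}\,\rho_i+\sqrt{b_i}\,\kappa_i\big)\ge\sum_if_i(q)-o(1).
$$

At any limit point of $(\rho,\kappa)$, we therefore have $K(\rho)\le R$, $\kappa\le\bar\rho$ and $\Gamma(\rho)\le\Gamma(q)$. Uniqueness forces $\rho=q$, and the third constraint then forces $\kappa=\bar q$. Finally,
$$
\mathbb E\|Z-Z_q\|^2=2n\sum_i(1-q_i\rho_i-\bar q_i\kappa_i)=o(n).\qquad∎
$$

### B.4 Proof of Corollary 3

The upper bound follows from Proposition 1 and the trivial bound $4d$.

For the lower bound, take $k=2$, $a=(1,4)$, $b=(1,1)$ and $\sigma=1$. Condition (3) fails. By (4), there is $c_0>0$ such that, for all large $n$, some realization of $\mathbf u$ has error at least $c_0n$. Choose $n=\lfloor\min(d/2,R^{-1}\log M)\rfloor$, and pad the data points with $d-2n$ zeros. The new law is a product with a standard Gaussian. Both encoders act factor by factor and agree on the Gaussian factor, so the error is unchanged.

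For the last claim, take $a_2=\dots=a_k=1$ and all $b_i$ equal to a number $b$. Fix $k$, $b$ and $\sigma$, and let $a_1\to\infty$. Equation (11) gives $\bar q_1^{-2}\le1+\sqrt{a_1}/\eta$, and $\bar q_i^{-2}\le1+1/b$ for $i\ge2$. Therefore
$$
\frac{a_1}{b+\sigma^2}\le e^{2R}=\prod_i\bar q_i^{-2}\le\Big(1+\frac{\sqrt{a_1}}\eta\Big)\Big(1+\frac1b\Big)^{k-1}.
$$
This forces $\eta\to0$. For $i\ge2$, equation (11) then gives $\sqrt b\,q_i/\bar q_i\to1$, so $\limsup\bar q_i\le\sqrt b$. Since also $r_i\le1/\sigma$ for $i\ge2$,
$$
\limsup_{a_1\to\infty}\frac1k\sum_i(r_iq_i+\bar r_i\bar q_i)\le\frac1k+\frac1\sigma+\sqrt b .
$$
Choose $k,\sigma,b$ to make the right side smaller than $\varepsilon/4$. Then take $a_1$ large, and finally take $n$ large in (4). ∎

### B.5 Proof of Proposition 4

**The upper bound.** By translation, assume $\mathbb EU=0$. Set $Z=\Phi(X)$. We must show that $\mathbb E\langle T^{-1}(Z),X\rangle\ge0$.

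First let $F$ be the gradient of a smooth convex function, with $F$ and $\nabla F$ bounded. Since $Z=\Phi_s(x_s)$, integration by parts gives
$$
\mathbb E\langle F(Z),x_t-X\rangle=\frac12\int_0^t\mathbb E\operatorname{tr}\big(\nabla F(Z)\,\nabla\Phi_s(x_s)\big)\,ds .
$$
By (8) and $\nabla F\succeq0$, the right side is at most $\sqrt t\,\mathbb E\operatorname{tr}\nabla F(Z)=\sqrt t\,\mathbb E\langle F(Z),Z\rangle$. Thus
$$
\mathbb E\langle F(Z),X\rangle\ge\mathbb E\langle F(Z),x_t-\sqrt t\,Z\rangle .
$$
By (7),
$$
x_t-\sqrt t\,Z=(B_t^{1/2}-\sqrt t\,I)Z+\frac12B_t^{1/2}\int_t^\infty B_s^{-3/2}m_s(x_s)\,ds .
$$
The posterior of $U$ given $X_s$ has density proportional to $\exp(\langle u,B_s^{-1}X_s\rangle-\frac12\langle u,B_s^{-1}u\rangle)$ with respect to its prior. Since $U$ is bounded and $B_s^{-1}X_s\to0$ in probability, $m_s(x_s)\to0$ in $L^2$. Hence $x_t-\sqrt tZ\to0$ in $L^2$, and $\mathbb E\langle F(Z),X\rangle\ge0$.

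Now write $T^{-1}=\nabla\varphi$, with $\varphi$ convex and finite on $\mathbb R^d$. For large $\ell$, the infimal convolution of $\varphi$ with $\ell\|\cdot\|$ is convex and $\ell$-Lipschitz. Its gradient equals $\nabla\varphi$ wherever $\|\nabla\varphi\|\le\ell$, so it converges to $\nabla\varphi$ in $L^2(\gamma)$ as $\ell\to\infty$. After mollification, we obtain fields $F$ as above that converge to $T^{-1}$ in $L^2(\gamma)$. This proves (5).

**The limit.** Let $Z\sim\gamma$ be independent of $\mathbf u$, and set $X=\Phi^{-1}(Z)$ and $X'=T^{-1}(Z)$. Draw labels $J,J'$ from the posteriors given $X,X'$, and define $G,G'$ by (2). Both $(\mathbf u,J,G)$ and $(\mathbf u,J',G')$ have the law of the model. By Proposition 2,
$$
Z\approx ru_J+\bar rG,\qquad Z\approx qu_{J'}+\bar qG'. \tag{12}
$$
Set $W=(u_J-rZ)/\bar r$ and $W'=(u_{J'}-qZ)/\bar q$. Then $W\approx\bar ru_J-rG$, so $\langle Z,W\rangle_i/n\to0$ in $L^1$, and
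$$
X\approx f(r)Z+(\sqrt a\,\bar r-\sqrt b\,r)W .
$$
The same holds for $X'$ and $W'$, with $q$ in place of $r$. By uniform integrability, (6) follows once we show that $\langle W,W'\rangle_i/n\to0$ in probability for each $i$.

By (12), $\langle u_J,Z\rangle_i/n\to r_i$ and $\langle u_{J'},Z\rangle_i/n\to q_i$. Since $r\neq q$, we have $J\ne J'$ with high probability. Also, $\iota_r(u_J,Z)/n$ and $\iota_q(u_{J'},Z)/n$ both tend to $R$ in probability.

Fix $\varepsilon,\delta>0$, and count the pairs $j\ne l$ such that
$$
\min\big(\iota_r(u_j,Z),\,\iota_q(u_l,Z)\big)\ge n(R-\delta),\qquad\Big|\Big\langle\frac{u_j-rZ}{\bar r},\frac{u_l-qZ}{\bar q}\Big\rangle_i\Big|\ge\varepsilon n .
$$
Under the measure tilted by $e^{\iota_r(u_j,Z)+\iota_q(u_l,Z)}$, the two vectors in the inner product are independent standard Gaussians. Under that measure, the last event has probability at most $2e^{-c(\varepsilon)n}$, with $c(\varepsilon)>0$. The expected number of pairs is therefore at most
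$$
2M^2e^{-2n(R-\delta)}e^{-c(\varepsilon)n}\le8e^{-(c(\varepsilon)-2\delta)n}.
$$
For $\delta<c(\varepsilon)/2$, there is no such pair with high probability. In particular, $|\langle W,W'\rangle_i|<\varepsilon n$ with high probability, which proves (6).

**Sharpness.** Take $k=2$, $a=(1,4)$ and $b_1=b_2=b$, so that $r\ne q$. In probability, both $\operatorname{Var}(X|\mathbf u)/n$ and $\mathbb E[\|X\|^2|\mathbf u]/n$ tend to $5+2b$. Since $r_i^2,q_i^2\le2R$, the limit in (6) is at most $\sum_i(\sqrt{2Ra_i}+\sqrt b)^2$. This is arbitrarily small when $b$ is small and $\sigma$ is large. So is $\lim(\log M)/d=R/2$. ∎

### B.6 Proof of Proposition 5

Fix $\beta\in(0,\infty)^k$. Take $b=\beta\sigma^2$ and $a=1-b$, with $\sigma$ small. Then $\bar r=\sigma\sqrt{1+\beta}/\sqrt{1+\sigma^2}$.

Let $y\in(0,\infty)^k$ satisfy $\prod_iy_i=\prod_i\sqrt{1+\beta_i}$, and define $\rho>0$ by $\bar\rho=\sigma y/\sqrt{1+\sigma^2}$. Then $K(\rho)=R$, so $\Gamma(q)\le\Gamma(\rho)$. The terms $(\sqrt{a_i}-r_i)^2$ and $(\sqrt{a_i}-\rho_i)^2$ are $O(\sigma^4)$. Hence
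$$
\liminf_{\sigma\to0}\frac{\Gamma(r)}{\Gamma(q)}\ge\frac{\sum_i(\sqrt{1+\beta_i}-\sqrt{\beta_i})^2}{\sum_i(y_i-\sqrt{\beta_i})^2}.
$$
Take one singular block and $8N$ regular ones:
$$
\beta_1=\frac1N,\quad y_1=\frac45\sqrt{1+\beta_1},\qquad\beta_i=5N,\quad y_i=\Big(\frac54\Big)^{1/(8N)}\sqrt{1+\beta_i}\quad(i\ge2).
$$
The product condition holds. For $i\ge2$, as $N\to\infty$,
$$
\sqrt{1+\beta_i}-\sqrt{\beta_i}\sim\frac1{2\sqrt{5N}},\qquad y_i-\sqrt{\beta_i}\sim\frac{1+\frac54\log\frac54}{2\sqrt{5N}}.
$$
The lower bound therefore tends to
$$
\frac{1+\frac25}{\frac{16}{25}+\frac25\big(1+\frac54\log\frac54\big)^2}>\frac{1.4}{1.295}>1.08 .
$$
Choose $N$ large, then $\sigma$ small, and finally $n$ large in (4). ∎

### B.7 Proof of Proposition 6

The case $N=1$ is Proposition 2. Suppose that $Z^{(N)}\approx Z_r$. Apply Lemma 8 with
$$
\tilde Y_\theta=(1-\theta)X+\theta Z^{(N)},\qquad V_\theta=Z^{(N)}-X,
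$$
$$
c_\theta=(1-\theta)\sqrt a+\theta r,\qquad s_\theta=(1-\theta)\sqrt b+\theta\bar r .
$$
In every block, $\sqrt{a/b}>\sqrt{a/(b+\sigma^2)}=r/\bar r$. Hence $c_\theta/s_\theta>r/\bar r$ for $\theta<1$, which gives $K(\rho_\theta)>R$. The lemma yields $Z^{(N+1)}\approx c_1u_J+s_1G=Z_r$, and induction concludes. ∎
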